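# A SHORT PROOF OF THE LOGARITHMIC APPROXIMATION BOUND FOR THE 0-EXTENSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 0-*extension problem* asks for an assignment of the nodes of a weighted graph to $k$ terminals, each terminal being assigned to itself, that minimizes the weighted sum of the distances between the terminals of adjacent nodes. Calinescu, Karloff, and Rabani proved that it has a randomized polynomial-time $O(\log k)$-approximation algorithm.

We give a short, self-contained proof of this theorem. We round the distances in a solution of the metric relaxation up to randomly shifted powers of a number $b$, and send each node to a nearest terminal, breaking ties by a random order. The analysis consists of one inequality that holds for every outcome, and one integral. With $b=2$ the expected weight is at most $3\mathcal H_k+6$ times the optimum, where $\mathcal H_k$ is the $k$th harmonic number. With a larger $b$, the same proof gives the $O(\log k/\log\log k)$ bound of Fakcharoenphol, Harrelson, Rao, and Talwar.

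**Key words.** 0-extension, approximation algorithm, metric relaxation, randomized rounding

## 1. Introduction.

Let $G=(V,E)$ be a graph with nonnegative edge weights $c$, let $T\subseteq V$ be a set of $k\ge1$ *terminals*, and let $d$ be a semimetric on $T$ (distinct terminals may be at distance 0). Call a map $f:V\to T$ a 0-*extension* if it fixes every terminal. Its *weight* is

$$\sum_{uv\in E}c(u,v)\,d(f(u),f(v)).$$

The problem 0-EXTENSION, due to Karzanov [12], is to find a 0-extension of least weight, given rational $c$ and $d$. It contains MULTIWAY CUT [4], where $d$ is uniform, and it is contained in METRIC LABELING [13].

The main theorem of Calinescu, Karloff, and Rabani [1, Theorem 2.4] gives a randomized polynomial-time $O(\log k)$-approximation algorithm for arbitrary $G$ and $d$. That theorem is the subject of this paper; we do not revisit the planar case or the lower bounds of [1]. Fakcharoenphol, Harrelson, Rao, and Talwar [6] improved the ratio to $O(\log k/\log\log k)$, which is still the best known. Both algorithms round the *metric relaxation*. Schwartz and Tur [15] showed that its integrality ratio can be $\Omega(\log^{2/3}k)$, and a recent preprint of Chen and Zhu [3] raises this to $\Omega(\log^{1-\epsilon}k)$ for every fixed $\epsilon\in(0,1)$.

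To explain what is simplified, let $\delta$ be a solution of the relaxation and let $A_u$ be the $\delta$-distance from $u$ to $T$. The algorithm of [1] sends $u$ to the first terminal $t$, in a random order, for which $\delta(u,t)/A_u$ is at most a random threshold. Its analysis has four parts:

1. a separate treatment of the pairs $u,v$ for which $\delta(u,v)$ is not small compared with $A_u$ and $A_v$;
2. for the remaining pairs, a perturbation estimate comparing $\delta(u,t)/A_u$ with $\delta(v,t)/A_v$ for the terminals $t$ near $u$;
3. a bound on the probability that $u$ and $v$ are separated;
4. a conversion of that probability into an expected distance, using the fact that $A_u$ and $A_v$ are comparable.

In [1] the third part is an induction on an integral. It can be replaced by the now standard observation of [6, 7] that the $j$th closest terminal precedes all closer ones with probability $1/j$, but the other three parts remain. Gupta and Talwar [11] and Filtser, Krauthgamer, and Trabelsi [8] give simple $O(\log k)$ algorithms based on exponential random variables. Their analyses also distinguish near pairs from far pairs and estimate perturbed quotients, and they must in addition control the truncation or the tail of the distribution.

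Our proof has no distinction between near and far pairs, no quotients of distances, and no conversion step. All nodes take their radii from one random geometric sequence, and we charge a separated pair directly to a radius that separates it. The radii in an interval have expected *sum* exactly proportional to the length of the interval, wherever the interval lies. So the only estimate needed is that certain intervals have length at most $\delta(u,v)$, and this is the triangle inequality. The ratio of the sequence is a free parameter, and the bound of [6] follows by substituting a value for it.

The ingredients are known. The random order comes from [1], and we use the $1/j$ observation just mentioned. Grouping nodes by a randomly rounded value of $A_u$, and gaining a factor $\log\log k$ from a wide range of scales, are ideas of [6] (see also the outline in [15, Section 1.2]). Here a single random shift does both jobs. The closest construction is the tree embedding of Fakcharoenphol, Rao, and Talwar [7], which uses one order and one shifted geometric sequence of radii for all scales. Versions of it centered at terminals appear in [2, 10], and Englert et al. [5, Corollary 2.4] obtain the $O(\log k)$ bound from such a tree by removing its nonterminal nodes. Our procedure builds no tree and keeps, for each node, only the lowest level at which a terminal reaches it. Other roundings that pass through a geometric sequence of scales appear in [5, 14], and a uniform shift in the exponent is a familiar device (see, e.g., [9]). Our contribution is the short analysis of this combination.

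Section 2 contains the whole proof. Section 3 chooses the parameter that gives $O(\log k/\log\log k)$. We write $\mathcal H_k=\sum_{j=1}^k 1/j$.

## 2. An $O(\log k)$-Approximation Algorithm.

The metric relaxation is the following linear program of polynomial size:

$$\text{(MET)}\qquad \min\Big\{\sum_{uv\in E}c(u,v)\delta(u,v)\ :\ \delta\text{ is a semimetric on }V\text{ that agrees with }d\text{ on }T\Big\}.$$

Every 0-extension $f$ gives a feasible solution $\delta(u,v)=d(f(u),f(v))$ of equal weight. Hence the value $Z^*$ of (MET) is at most the optimum of 0-EXTENSION.

Fix a feasible solution $\delta$ and an integer $b\ge2$, and let $A_u=\min_{t\in T}\delta(u,t)$.

> **The Rounding Procedure**
>
> 1. Draw an order $\sigma$ of $T$ and a number $\theta\in[0,1)$, uniformly and independently. Call $0$ and the numbers $b^{i+\theta}$, $i\in\mathbb Z$, the *radii*.
> 2. For each $u\in V$, let $r_u$ be the least radius that is at least $A_u$, and let $g(u)$ be the first terminal $t$ in $\sigma$ with $\delta(u,t)\le r_u$.
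> 3. Output $f$, where $f(u)=u$ for $u\in T$ and $f(u)=g(u)$ otherwise.

The terminal $g(u)$ exists because $r_u\ge A_u$, so $f$ is a 0-extension. A terminal $u$ has $r_u=0$, and hence $d(u,g(u))=0$. Thus step 3 changes no distances: $d(f(u),f(v))=\delta(g(u),g(v))$ for all $u,v\in V$.

Define the *penalty* $p(u,v)$ to be $r_u+r_v$ if $g(u)\ne g(v)$, and $0$ otherwise. The triangle inequality gives

$$d(f(u),f(v))\le\delta(u,v)+p(u,v).\tag{2.1}$$

LEMMA 2.1. *For all $u,v\in V$,*

$$\mathrm E[p(u,v)]\le\frac{2\mathcal H_k+b+1}{\ln b}\,\delta(u,v).$$

We first deduce the theorem and then prove the lemma.

THEOREM 2.2. *There is a randomized polynomial-time algorithm that, given an instance of* 0-EXTENSION *and an integer $b\ge2$, returns a 0-extension of expected weight at most*

$$\Big(1+\frac{2\mathcal H_k+b+1}{\ln b}\Big)Z^*.\tag{2.2}$$

*For $b=2$ this is at most $(3\mathcal H_k+6)Z^*$, so the algorithm is an $O(\log k)$-approximation algorithm.*

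*Proof.* Solve (MET) and round an optimal solution. Summing (2.1) over the edges with weights $c$ and applying Lemma 2.1 gives (2.2).

As in [1], the real random number can be replaced by enumeration. Put $\alpha=b^\theta\in[1,b)$. For fixed $\sigma$, the output depends on $\alpha$ only through the comparisons $\delta(u,t)\le\alpha b^i$. Write each positive $\delta(u,t)$ as $\beta b^m$ with $\beta\in[1,b)$ and $m\in\mathbb Z$, and let $B$ consist of $1$ and these numbers $\beta$. Rounding $\alpha$ down to an element of $B$ changes none of the comparisons. So we may draw $\sigma$, try the at most $k|V|+1$ rational values $\alpha\in B$, and keep the lightest output. This takes polynomial time and does at least as well as every $\theta$. ∎

*Proof of Lemma 2.1.* For $0\le x\le y$, let $W(x,y)$ be the sum of the radii in $[x,y)$. As $i$ ranges over $\mathbb Z$ and $\theta$ over $[0,1)$, the exponent $s=i+\theta$ covers the real line exactly once. Therefore

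$$\mathrm E[W(x,y)]=\int_{\{s\,:\,x\le b^s<y\}}b^s\,ds=\frac{y-x}{\ln b}.\tag{2.3}$$

By symmetry assume that $A_u\le A_v$, so that $r_u\le r_v$. For a terminal $j$, let $x_j$ be the smaller and $y_j$ the larger of $\delta(u,j)$ and $\delta(v,j)$. Name the terminals $1,\dots,k$ so that $x_1\le\dots\le x_k$; this involves no randomness. Let $X_j$ be $1$ if $j$ comes first in $\sigma$ among $1,\dots,j$, and $0$ otherwise. Then $\mathrm E[X_j]=1/j$.

We claim that, for every $\sigma$ and $\theta$,

$$p(u,v)\le(b+1)\,W(A_u,A_v)+2\sum_{j=1}^kX_j\,W(x_j,y_j).\tag{2.4}$$

We may assume that $g(u)\ne g(v)$, since otherwise the left side is $0$.

- Case 1: $r_u<r_v$. The radius just below $r_v$ is $r=r_v/b$, and $A_u\le r_u\le r<A_v$, the last inequality by the minimality of $r_v$. Hence $r_u+r_v\le(b+1)r\le(b+1)W(A_u,A_v)$.

- Case 2: $r_u=r_v=r$. Let $j$ be the first terminal in $\sigma$ that is within distance $r$ of $u$ or of $v$. Since $x_1\le\dots\le x_j\le r$, we have $X_j=1$. Also $y_j>r$, for otherwise $g(u)=g(v)=j$. Hence $r\in[x_j,y_j)$ and $r_u+r_v=2r\le2X_jW(x_j,y_j)$.

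This proves (2.4). Now take expectations. The variable $X_j$ depends only on $\sigma$, and $W$ only on $\theta$, so they are independent. By (2.3),

$$\mathrm E[p(u,v)]\le(b+1)\frac{A_v-A_u}{\ln b}+2\sum_{j=1}^k\frac1j\cdot\frac{y_j-x_j}{\ln b}.$$

By the triangle inequality, $A_v-A_u$ and every $y_j-x_j$ are at most $\delta(u,v)$. The lemma follows. ∎

*Remark.* The intermediate guarantees of [1] also follow. Take $b=2$ in the rounding procedure. Then $\delta(u,f(u))\le r_u\le2A_u$ for every $u$. Every pair satisfies $\mathrm E[d(f(u),f(v))]\le(3\mathcal H_k+6)\delta(u,v)$, where [1, Lemma 2.3] has the factor $38\mathcal H_k$. Finally, if $A_u,A_v>0$, then $f(u)\ne f(v)$ implies $p(u,v)\ge A_u+A_v$. Markov's inequality and Lemma 2.1 then give

$$\Pr[f(u)\ne f(v)]\le\frac{8\mathcal H_k\,\delta(u,v)}{A_u+A_v},$$

which is at most the bound in [1, Lemma 2.2].

## 3. An $O(\log k/\log\log k)$-Approximation Algorithm.

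The numerator in (2.2) hardly changes while $b$ is small compared with $\mathcal H_k$, but the denominator grows. This yields the theorem of [6], with an explicit leading constant.

THEOREM 3.1. 0-EXTENSION *has a randomized polynomial-time algorithm whose output has expected weight at most*

$$(2+o(1))\frac{\ln k}{\ln\ln k}\,Z^*\qquad\text{as }k\to\infty.$$

*Proof.* For $k\ge2$, apply Theorem 2.2 with $b=\lceil\mathcal H_k/\ln\mathcal H_k\rceil\ge3$. As $k\to\infty$ we have $\mathcal H_k\sim\ln k$, $b=o(\mathcal H_k)$, and $\ln b\sim\ln\ln k$. ∎
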